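# Stable Wasserstein Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a weighted average of probability measures can be if it has to depend stably on its inputs. On $\mathbb R^d$ with $d\ge3$, no stable rule approximates the barycenter objective within a better factor than the mixture or the single heaviest input does. This is one end of an exact trade-off between accuracy and stability, which we find for every number of inputs and every vector of weights. The trade-off is approached by penalizing the barycenter problem with the objective of the tangential Wasserstein projection. A second result needs no accuracy requirement: the smallest possible sensitivity of an average of $J$ measures to one input is $J^{-1/2}$, compared with $1/J$ on the line. Moreover, the $2$-Wasserstein space admits no Lipschitz interpolation, and no Lipschitz linearization in any normed space.

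## 1. Introduction

Weighted averages underlie projections, regressions and synthetic controls (Abadie et al., 2010). For distributions on the real line there is an ideal one, the average of the quantile functions. It is the exact Wasserstein barycenter, and it is Lipschitz in both the distributions and the weights. Distributional synthetic controls are built on it (Gunsilius, 2023).

In several dimensions there are competing substitutes. The barycenter of Agueh and Carlier (2011) respects the geometry of the inputs, but it can jump when they are perturbed. The mixture is stable, but it does not move any mass. Gunsilius, Hsieh and Lee (2022) look for a construction that is geometrically faithful and statistically well behaved for general measures. They average in a tangent space to obtain their weights, and use a mixture to form the counterfactual in their application. This raises the question whether any multivariate average has both virtues of the quantile average.

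This article shows that for $d\ge3$ none does, and finds exactly how much of one virtue must be given up for the other. Call a rule *stable* if perturbations that are negligible compared with the spread of the inputs have effects that are negligible compared with that spread. Every Lipschitz rule is stable, whatever its constant. We prove that the best factor within which a stable rule can approximate the barycenter objective is
$$\min\{2,\ 1/\lambda_{\max}\},$$
where $\lambda_{\max}$ is the largest weight. The mixture achieves the first value and the heaviest input achieves the second. Theorem 2.1 and Proposition 2.2 give the exact size of the jumps that any better factor forces. The lower bound applies to arbitrary rules, even if they are defined only on smooth positive densities.

Giving up accuracy does not restore the behavior of a linear average. Suppose a rule returns $P$ when all inputs equal $P$, and is $s_j$-Lipschitz in its $j$-th input. On the line such a rule exists exactly when $\sum_js_j\ge1$. We show that for $d\ge3$ it exists exactly when $\sum_js_j^2\ge1$, which is what mixtures achieve.

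Earlier stability results concern particular constructions. Carlier et al. (2024) prove Hölder stability of barycenters under regularity assumptions. Regularized barycenters gain stability at the price of a bias (Bigot et al., 2019; Chizat, 2023). The lift to the tangent space at a regular measure is Hölder continuous (Delalande and Mérigot, 2023), with sharp exponent $1/3$ for a uniform source on a convex body (OpenAI, 2026). The factors $2$ and $1/\lambda_{\max}$ are familiar from approximation algorithms (Borgwardt, 2022; von Lindheim, 2023). Lipschitz averages and interpolations exist under nonpositive curvature (Sturm, 2003; Descombes and Lang, 2015). Trade-offs between approximation and sensitivity have been studied for graph algorithms (Varma and Yoshida, 2021).

The closest work is Andoni, Naor and Neiman (2018). They embed the square root of any finite metric almost isometrically into $\mathcal W_2(\mathbb R^3)$, using finely discretized wires along which mass moves almost for free. We borrow this device. Their non-embeddability results do not by themselves restrict averaging, since $\ell_\infty$ contains every finite metric and has a perfect average. The obstruction found here is that an accurate average has to choose a route for the transported mass, and on an expander graph this choice cannot be made stably.

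## 2. Methodology

### 2.1. The $2$-Wasserstein space and barycenters

Let $\mathcal W_2(\mathbb R^d)$ be the set of probability measures with finite second moments, equipped with the distance
$$W_2(P,Q)=\min\big\{(\mathbb E|X-Y|^2)^{1/2}: X\sim P,\ Y\sim Q\big\}.$$
Fix $J\ge2$ and positive weights $\lambda_1,\dots,\lambda_J$ that sum to one. For $\mathbf P=(P_1,\dots,P_J)$ put
$$F_{\mathbf P}(Q)=\sum_j\lambda_jW_2^2(Q,P_j),\qquad \sigma(\mathbf P)^2=\min_QF_{\mathbf P}(Q).$$
The minimizers are the barycenters, and we call $\sigma(\mathbf P)$ the *spread*. Gluing optimal plans gives the multimarginal formula
$$\sigma(\mathbf P)=\min v(X),\qquad v(X)^2=\mathbb E\sum_j\lambda_j|X_j-\bar X|^2,\qquad \bar X=\sum_j\lambda_jX_j,\tag{2.1}$$
where the minimum is over all couplings $X=(X_1,\dots,X_J)$ of $\mathbf P$ (Agueh and Carlier, 2011).

Tuples are compared by $W(\mathbf P,\mathbf P')=\max_jW_2(P_j,P_j')$. Both $F_{\mathbf P}(Q)^{1/2}$ and $\sigma(\mathbf P)$ are $1$-Lipschitz in $\mathbf P$.

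### 2.2. Averaging rules, their error, and their jump

Let $\mathcal D\subseteq\mathcal W_2(\mathbb R^d)$ be the class of admissible inputs. We call $\mathcal D$ *rich* if its closure contains all probability measures on some ball. Finitely supported measures, Gaussian mixtures, and smooth positive densities on a cube all form rich classes.

A *rule* is any map $M:\mathcal D^J\to\mathcal W_2(\mathbb R^d)$. It need not be symmetric, computable or measurable. Its *error* $\alpha(M)\in[0,\infty]$ is defined by
$$1+\alpha(M)^2=\sup_{\sigma(\mathbf P)>0}\frac{F_{\mathbf P}(M(\mathbf P))}{\sigma(\mathbf P)^2}.$$
For points in a Euclidean space, the analogous quantity is the largest distance from the output to the weighted mean, in standard deviations. The *jump* of $M$ is
$$\iota(M)=\lim_{\eta\downarrow0}\ \sup\left\{\frac{W_2(M(\mathbf P),M(\mathbf P'))}{\sigma(\mathbf P)}:\ \sigma(\mathbf P)>0,\ W(\mathbf P,\mathbf P')\le\eta\,\sigma(\mathbf P)\right\}.\tag{2.2}$$
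The rule is *stable* if $\iota(M)=0$. Any bound of the form $C\sigma(\mathbf P)^{1-s}W(\mathbf P,\mathbf P')^s$ with $s>0$ implies stability.

For $d=1$ the quantile average has $\alpha=\iota=0$. In every dimension the mixture $\sum_j\lambda_jP_j$ and the heaviest input are stable rules, and the better of the two has error at most
$$\alpha_\lambda=\min\Big\{1,\ \sqrt{1/\lambda_{\max}-1}\Big\}.$$

### 2.3. The trade-off between error and jump

**Theorem 2.1 (Accuracy against stability).** *Let $d\ge3$ and let $\mathcal D$ be rich. Every rule satisfies*
$$\alpha(M)+\frac{\iota(M)}{\sqrt2}\ \ge\ \alpha_\lambda.\tag{2.3}$$
*In particular, the smallest approximation factor $1+\alpha(M)^2$ of a stable rule is $\min\{2,1/\lambda_{\max}\}$.*

The idea is easiest to see for two inputs. They share a large background measure on a network of wires, and differ in the position of a small amount of extra mass. Transporting this mass means crossing a long sequence of gaps between wires. A rule that beats the trivial ones must put mass inside the gaps of a nearly optimal route.

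We build many parallel routes, indexed by the vertices of an expander. Moving the inputs to a neighboring route is cheap, because only the ends of the route move. By expansion, a stable rule must fill essentially the same gaps for almost all inputs. But each gap is useful for only a vanishing fraction of them.

### 2.4. Optimal rules via tangential penalization

To match (2.3), let $I$ be a random index with law $\lambda$ if $\lambda_{\max}\le1/2$, and let $I$ be the heaviest index otherwise. For a coupling $X$ of $\mathbf P$, independent of $I$, let $b_{ij}(x)=\mathbb E[X_j\mid X_i=x]$ be its barycentric projections. Given $\tau>0$, choose a coupling that minimizes
$$\mathcal E(X)=v(X)^2+\tau\sum_i\mathbb P(I=i)\,\Big\|\sum_j\lambda_j(b_{ij}-\mathrm{Id})\Big\|^2_{L^2(P_i)}.\tag{2.4}$$
The squared norm is the objective of Gunsilius et al. (2022) with target $P_i$, evaluated at the plans induced by $X$. It is also a weak transport cost in the sense of Gozlan et al. (2017). For $t\in[0,1]$ define
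$$M_{t,\tau}(\mathbf P)=\operatorname{law}\big((1-t)X_I+t\bar X\big).$$

**Proposition 2.2 (Sharpness).** *In every dimension, with $\mathcal D=\mathcal W_2(\mathbb R^d)$,*
$$\alpha(M_{t,\tau})^2\le\tau+(1+\tau)(1-t)^2\alpha_\lambda^2,\qquad \iota(M_{t,\tau})\le\sqrt{2(1+\tau)}\;t\,\alpha_\lambda.$$

As $\tau\downarrow0$, these bounds trace out the line on which (2.3) is an equality. The trade-off is therefore exact for every $d\ge3$, every $J$ and every $\lambda$.

## 3. Stability properties of interpolations and averages

The next result covers rules of any accuracy. Jumps of rules with two inputs are measured here with equal weights, so that $\sigma(P,Q)=W_2(P,Q)/2$.

**Theorem 3.1 (Stable interpolations).** *Let $d\ge3$ and let $\mathcal D$ be rich. Let $M_0,\dots,M_m$ be rules on $\mathcal D^2$ with $M_0(P,Q)=P$, $M_m(P,Q)=Q$ and*
$$W_2\big(M_{i-1}(P,Q),M_i(P,Q)\big)\le s_i\,W_2(P,Q),\qquad i=1,\dots,m.$$
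*Then, with $\iota=\max_i\iota(M_i)$,*
$$\sum_is_i^2+\sqrt2\,\iota\sum_is_i\ \ge\ 1.$$

A geodesic achieves $s_i=1/m$, whereas mixtures achieve $s_i=m^{-1/2}$. Thus no stable interpolation improves on the square-root modulus of the mixture in the weights, not even by a constant factor.

**Corollary 3.2 (Sensitivity to one input).** *Let $d\ge3$, let $\mathcal D$ be rich, and let $s_1,\dots,s_J\ge0$. A rule with $M(P,\dots,P)=P$ that is $s_j$-Lipschitz in its $j$-th argument for each $j$ exists if and only if $\sum_js_j^2\ge1$.*

The proof of Theorem 2.1 also gives a bound for data sets of fixed size.

**Corollary 3.3 (Empirical measures).** *Let $d\ge3$ and $a<\alpha_\lambda$. There is $c>0$ such that the following holds for all large $N$. Let $\mathcal D$ consist of the empirical measures of $N$ points in the unit ball, with repetitions allowed. Then every rule with error at most $a$ has Lipschitz constant at least $c\sqrt{\log N}$.*

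This bound grows slowly. The inputs in the proof are very close to each other relative to the size of their support, and they leave parts of space nearly empty. Uniform density bounds remove the obstruction.

**Proposition 3.4 (Densities bounded above and below).** *Let $\mathcal D$ consist of the densities on a bounded convex domain with values in $[1/\kappa,\kappa]$. For every $a>0$ there is a stable rule with error at most $a$.*

## 4. Applications

### 4.1. Application: linearizations and approximate plans

The tangential average $(\sum_j\lambda_j\nabla\varphi_j)_\#P_0$ encodes each $P_j$ by the optimal map $\nabla\varphi_j$ from $P_0$, averages the codes, and decodes the result. Its decoder is Lipschitz and its encoder is not. One might hope to repair this with a different or a learned representation, or by replacing optimal plans with approximately optimal ones. Neither is possible.

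**Corollary 4.1.** *Let $d\ge3$ and let $\mathcal D$ be rich.*

*(i) There is no convex subset $\mathcal C$ of a normed space with Lipschitz maps $\mathrm{Enc}:\mathcal D\to\mathcal C$ and $\mathrm{Dec}:\mathcal C\to\mathcal W_2(\mathbb R^d)$ such that $\mathrm{Dec}\circ\mathrm{Enc}$ is the identity. In particular, $\mathcal W_2(\mathbb R^d)$ is not an absolute Lipschitz retract.*

*(ii) Let $\gamma(P,Q)$ be any choice of couplings with quadratic cost at most $C^2W_2^2(P,Q)$. As a map into $\mathcal W_2(\mathbb R^{2d})$, it has jump at least $1/(\sqrt2C)$.*

### 4.2. Application: synthetic controls

For given weights, a distributional synthetic control forms the counterfactual by applying a rule to the post-treatment distributions of the controls. This is so for barycenters (Gunsilius, 2023; Kurisu et al., 2026), for tangential averages at any base measure, and for regularized averages with any data-dependent tuning. With three or more outcomes and a rich class of distributions, Theorem 2.1 applies to all of them.

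For example, take equal weights and a rule that comes within $25\%$ of the optimal barycenter objective. Then $\alpha\le1/2$, so $\iota\ge1/\sqrt2$. Errors in the controls that are arbitrarily small relative to their spread can move the counterfactual by $0.7$ times that spread. Conversely, when no weight exceeds $1/2$, the mixture has the best worst-case accuracy of all stable rules.

## 5. Conclusion

In three or more dimensions, quantile averaging has no analogue that is both accurate and stable on general measures. Mixtures are optimal among stable rules in their dependence on the weights, in their sensitivity to each input and, unless one weight dominates, in their accuracy. Tangential penalization traces out the best possible compromises.

Two questions remain open. The first is the plane, where the wires of our construction cannot be kept from crossing. The second is the exact growth rate in Corollary 3.3.

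## Appendix A. Proofs from the main text

### Proof of Theorem 2.1

We regard $\mathbb R^2\subseteq\mathbb R^3\subseteq\mathbb R^d$. We use $W_2$, $F$ and $\sigma$ also for finite measures of equal mass, without normalization. Adding the same measure to both arguments does not increase $W_2$. In this proof, $c$ and $C$ denote positive constants that depend only on $\lambda$.

*Step 1: A single junction.* We merge the indices into $k\in\{2,3\}$ groups with total weights $\mu_1,\dots,\mu_k$. Inputs in the same group will be identical, so we index inputs by groups. We also choose $y_1,\dots,y_k\in\mathbb R^2$ with
$$\sum_j\mu_jy_j=0,\qquad\sum_j\mu_j|y_j|^2=1.$$

If $\lambda_{\max}\ge1/2$, the first group is the heaviest index and the second is the rest. If $\lambda_{\max}<1/2$ and some partial sum of the weights equals $1/2$, split there. In both cases take $y_1=\alpha_\lambda u$ and $y_2=-u/\alpha_\lambda$ for a unit vector $u$.

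Otherwise, let $i$ be the first index at which the partial sum exceeds $1/2$. The groups $\{j<i\}$, $\{i\}$, $\{j>i\}$ have weights in $(0,1/2)$, which are therefore the side lengths of a triangle. Let $y_j$ be the unit vectors along its cyclically oriented sides. The triangle $y_1y_2y_3$ has its circumcenter $0$ in its interior, so it is acute.

Let $Y_j=\{sy_j:s\ge1\}$ and $Y=\bigcup_jY_j$. Fix $\beta\ge0$ and put $\theta=\beta/(1+\beta)$. We claim that for all $z\in\mathbb R^d$ and all points $x_j\in Y_{i(j)}$, $j=1,\dots,k$,
$$\sum_j\mu_j|z-x_j|^2+\beta\operatorname{dist}(z,Y)^2\ \ge\ (1+\theta\alpha_\lambda^2)\,T,\qquad T=\sum_j\mu_j\langle y_j,y_{i(j)}\rangle.\tag{A.1}$$

Let $x_0\in Y$ be nearest to $z$. The projection onto the convex hull of the $y_j$ is $1$-Lipschitz and maps $Y_j$ to $y_j$. It therefore suffices to bound $G(z)+\beta|z-x_0|^2$, where $G(z)=\sum_{j\ge1}\mu_j|z-x_j|^2$, when $x_0,\dots,x_k\in\{y_1,\dots,y_k\}$. The minimum over $z$ is $(1-\theta)G(\bar x)+\theta G(x_0)$, with $\bar x=\sum_{j\ge1}\mu_jx_j$. So we need
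$$G(\bar x)\ge T\qquad\text{and}\qquad G(x_0)\ge(1+\alpha_\lambda^2)T.$$

If $k=2$, then $T>0$ only when $(x_1,x_2)=(y_1,y_2)$. In that case $T=G(\bar x)=1$ and $G(x_0)=1+|x_0|^2\ge1+\alpha_\lambda^2$.

If $k=3$, then $\alpha_\lambda=1$, and acuteness gives
$$|x_j-x_0|^2\ge|y_j-x_0|^2-|y_j-x_j|^2=2\langle y_j,x_j-x_0\rangle.$$
Summing with weights $\mu_j$ yields $G(x_0)\ge2T$ for every vertex $x_0$. Hence also $G(\bar x)=\frac12\sum_l\mu_lG(x_l)\ge T$. This proves (A.1).

*Step 2: Wiring junctions together.* Let $V$ be a finite set. Let $E$ be a finite list of tuples $q\in V^k$, called *junctions*, in which every element of $V$ occurs. Put $u_j=y_j/|y_j|$ and $\delta=\frac14\min_{i\ne j}|u_i-u_j|\le\frac12$, and let $R>\max_j|y_j|$.

We construct disjoint connected sets $S_v\subset\mathbb R^3$, $v\in V$, called *wires*, and centers $c_q$ at mutual distance at least $10R$. With $S=\bigcup_vS_v$, they satisfy the following.

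- **(W1)** In the ball $B(c_q,2R)$ the set $S$ coincides with $c_q+Y$, and the $j$-th ray belongs to $S_{q_j}$.
- **(W2)** Two points on different wires at distance at most $\delta R$ lie in a common ball $B(c_q,R)$.
- **(W3)** The wires consist of $O(|V||E|)$ segments and circular arcs, of total length $\ell\le CR|V||E|$.

Number $V$ and $E$ from $1$, and work first at scale $R=1$. Put $c_q=(10q,0,0)$ and draw the spokes $[c_q,c_q+3u_j]$. Their tips are at least $8\delta$ apart. From the tip of spoke $j$, go up vertically to height $2+q_j$, and assign the spoke and this vertical to the wire $q_j$. At height $2+v$, join the tops of the verticals of wire $v$ by segments, in the order of their junctions. Detour along circles of radius $2\delta$ around the vertical lines through the tips of other wires.

A horizontal piece is now at distance at least $2\delta$ from all other wires. All remaining pieces project onto spokes. Spokes of different junctions are at least $4$ apart. A point of a spoke at distance at least $1$ from its center is at least $2\delta$ from the other spokes. This gives (W2). Finally, dilate by $R$ and delete the pieces $c_q+\{sy_j:0\le s<1\}$. Properties (W1) and (W3) hold by construction. We call the points $c_q+y_j$ *terminals*.

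*Step 3: The inputs.* Fix $\rho\in(0,1)$ and a large integer $A$. For an integer $K\to\infty$ put
$$n=K^k,\qquad L=AK,\qquad R=K.$$
For every even $D\ge4$ and every sufficiently large number of vertices, there is a $D$-regular graph whose second adjacency eigenvalue is at most $2\sqrt D$ (Friedman, 2008). Choose $D$ with $2/\sqrt D\le\rho$, and such a graph $H$ on $KD^L$ vertices. Write $\mathbb E_w$ and $\mathbb E_{w\sim w'}$ for averages over its vertices and edges. For vectors $g_w$ with mean $\bar g$, the spectral gap gives
$$\mathbb E_{w\sim w'}|g_w-g_{w'}|^2\ge2(1-\rho)\,\mathbb E_w|g_w-\bar g|^2.\tag{A.2}$$

Let $V=\{1,\dots,K+1\}^k\times H$ and $\Pi=\{1,\dots,K\}^k$, and let $e_j$ be the standard basis of $\mathbb Z^k$. There are two kinds of junctions.

- For each $p\in\Pi$ and $w\in H$, there is a *cell* $((p+e_1,w),\dots,(p+e_k,w))$, said to lie over $w$.
- For each $p\in\{1,\dots,K+1\}^k$ and each edge $ww'$, there is a *link* $((p,w),(p,w'))$. Its last entry is repeated if $k=3$.

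Apply Step 2. Cut the wires into arcs of length at most $1/(n^2\ell)$, including all terminals and branch points among the cut points. Let $\nu$ put a unit atom at each cut point.

Two terminals $x,x'$ of one wire are joined by a chain of distinct consecutive cut points. Shifting one atom along each step of the chain shows that $W_2^2(\nu+\delta_x,\nu+\delta_{x'})\le\ell/(n^2\ell)=n^{-2}$. This is the device of Andoni et al. (2018). By the triangle inequality, in the presence of $\nu$ we may *slide* up to $n$ further unit atoms between terminals of their own wires, changing the measure by at most $1$ in $W_2$.

Fix a terminal $o_v$ on each wire, and define
$$\nu_w=\nu+\sum_{v\notin\Pi\times\{w\}}\delta_{o_v},\qquad P_{j,w}=\nu_w+\sum_{p\in\Pi}\delta_{o_{(p+e_j,w)}},\qquad\mathbf P_w=(P_{j,w})_{j\le k}.$$
All $P_{j,w}$ consist of the same number of unit atoms. For fixed $A$ and $\rho$, this number is $e^{O(K)}$. We claim that
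$$\sigma(\mathbf P_w)\le\sqrt n+1,\qquad W(\mathbf P_w,\mathbf P_{w'})\le C\sqrt{n/K}\quad\text{for }w\sim w'.\tag{A.3}$$

For the first bound, slide $P_{j,w}$ to $\nu_w+\sum_q\delta_{c_q+y_j}$, where $q$ runs through the $n$ cells over $w$. Then use $\nu_w+\sum_q\delta_{c_q}$ as a candidate barycenter.

For the second, compare $P_{j,w}$ with $\nu+\sum_v\delta_{o_v}$. It has a surplus atom on the wires $(p,w)$ with $p\in(\Pi+e_j)\setminus\Pi$, and lacks one on those with $p\in\Pi\setminus(\Pi+e_j)$. So $P_{j,w'}$ is obtained from $P_{j,w}$ by moving $2n/K\le n$ atoms across links. Sliding, crossing and sliding again costs at most $2+|y_1-y_2|\sqrt{2n/K}$.

*Step 4: An accurate average puts mass between the wires.* Define
$$f_q(z)=\min\big\{\operatorname{dist}(z,c_q+Y),\ (2R-|z-c_q|)_+\big\}.$$
These functions are $1$-Lipschitz, are bounded by $2R$, and vanish on $S$. Their supports are at least $6R$ apart, so $(f_q)_{q\in E}$ is a $1$-Lipschitz map into Euclidean space. Let $E_w$ be the set of cells over vertices $w'$ with graph distance $d_H(w,w')<L$, and put $h_w=(\sum_{q\in E_w}f_q^2)^{1/2}$.

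Define $\Psi_w:S\to\mathbb R^2$ to be constant on each wire, with value
$$\Big(1-\frac{d_H(w,w')}L\Big)_+\sum_ip_iy_i\qquad\text{on }S_{(p,w')}.$$
For $x\in S^k$ put $\Phi_w(x)=\sum_j\mu_j\langle y_j,\Psi_w(x_j)\rangle$. Then $|\Phi_w|\le CK$. The integral $\int\Psi_w\,dP_{j,w}$ equals $ny_j$ plus a vector that does not depend on $j$. Hence
$$\int\Phi_w\,d\gamma=n\qquad\text{for every coupling }\gamma\text{ of }\mathbf P_w.\tag{A.4}$$

Suppose that $\Phi_w(x)>0$ and that the $x_j$ are within $\delta R$ of each other. They do not all lie on one wire, because $\sum_j\mu_jy_j=0$. By (W1) and (W2), there is a junction $q$ with $x_j\in(c_q+Y_{i(j)})\cap B(c_q,R)$ for all $j$, and at least two different rays occur. One of the following holds.

- **(a)** The junction $q$ is a link. The values of $\Psi_w$ on its wires differ by at most $CK/L$, so $\Phi_w(x)\le C/A$.
- **(b)** The junction $q$ is a cell. Then $\Phi_w(x)$ is $T$ from (A.1) times a factor in $[0,1]$. Positivity forces $q\in E_w$ and $\Phi_w(x)\le T$. Also $h_w(z)=\operatorname{dist}(z,c_q+Y)$ whenever $|z-x_1|\le\delta R/2$, since this distance is then at most $R/4$ while $2R-|z-c_q|\ge3R/4$.

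We deduce that, for $A$ and $K$ large in terms of $\lambda$, all $x\in S^k$ and $z\in\mathbb R^d$ satisfy
$$\sum_j\mu_j|z-x_j|^2+\beta h_w(z)^2\ge(1+\theta\alpha_\lambda^2)\Phi_w(x).$$
We may assume $\Phi_w(x)>0$, and we note that $1+\theta\alpha_\lambda^2\le2$. If some $|z-x_j|$ exceeds $\delta R/2$, the left side is at least $cK^2$, which suffices. Otherwise (a) or (b) holds. In case (a) the left side is at least $c$, because distinct rays are a fixed distance apart. Case (b) follows from (A.1).

Let $Q$ be any measure of the same mass as the inputs, with finite second moment. Glue optimal plans from $Q$ to the $P_{j,w}$, integrate the last inequality, and use (A.4). This gives
$$F_{\mathbf P_w}(Q)+\beta\int h_w^2\,dQ\ \ge\ (1+\theta\alpha_\lambda^2)\,n.\tag{A.5}$$
Taking $\beta=0$ and using (A.3), we get $\sqrt n\le\sigma(\mathbf P_w)\le\sqrt n+1$.

*Step 5: A stable average does not.* Let $(Q_w)_{w\in H}$ be any measures with $W_2(Q_w,P_{1,w})\le C_0\sqrt n$. We claim that
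$$\Big(\mathbb E_w\int h_w^2\,dQ_w\Big)^{1/2}\le\frac{\max_{w\sim w'}W_2(Q_w,Q_{w'})}{\sqrt{2(1-\rho)}}+C_0\sqrt{n/K}.\tag{A.6}$$

Put $g_w=(\|f_q\|_{L^2(Q_w)})_{q\in E}$. The triangle inequality in $L^2$ of an optimal plan gives $|g_w-g_{w'}|\le W_2(Q_w,Q_{w'})$. In the same way $|g_w|\le C_0\sqrt n$, because the $f_q$ vanish on the support of $P_{1,w}$.

Each cell belongs to $E_w$ for at most $D^L$ of the $KD^L$ vertices $w$. Therefore
$$\mathbb E_w|\bar g\,\mathbf 1_{E_w}|^2\le|\bar g|^2/K\le C_0^2n/K.$$
Since $\|h_w\|_{L^2(Q_w)}=|g_w\mathbf 1_{E_w}|\le|g_w-\bar g|+|\bar g\,\mathbf 1_{E_w}|$, the claim follows from (A.2). This use of the spectral gap follows the classical arguments that expanders embed poorly into Hilbert space (Linial et al., 1995) and fail property A of Yu (2000).

*Step 6: Conclusion.* We may assume that $\alpha=\alpha(M)$ and $\iota=\iota(M)$ are finite. Rescaling mass, translating space and dilating it multiply all distances by one factor. They change neither the error nor the supremum in (2.2) at any $\eta$. Since $\mathcal D$ is rich, we may therefore assume that it contains a measure $\widetilde P_{j,w}$ within distance $1$ of each $P_{j,w}$.

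Put $Q_w=M(\widetilde{\mathbf P}_w)$. Uniformly in $w$, we have $\sigma(\widetilde{\mathbf P}_w)=\sqrt n+O(1)$, and neighboring tuples are at distance $O(\sqrt{n/K})$. Hence
$$F_{\mathbf P_w}(Q_w)\le(1+\alpha^2+o(1))\,n,\qquad\max_{w\sim w'}W_2(Q_w,Q_{w'})\le(\iota+o(1))\sqrt n.$$
The first bound also supplies a constant $C_0$ for Step 5. Average (A.5) over $w$, apply (A.6), and let $K\to\infty$ and then $\rho\downarrow0$. The result is $\alpha^2+\beta\iota^2/2\ge\theta\alpha_\lambda^2$, that is,
$$\alpha_\lambda^2\le(1+1/\beta)\,\alpha^2+(1+\beta)\,\iota^2/2\qquad\text{for all }\beta>0.$$
The infimum of the right side is $(\alpha+\iota/\sqrt2)^2$, which proves (2.3). The stated factor is attained by the $1$-Lipschitz rule $\operatorname{law}(X_I)$, by (A.7) and (A.8) below with $t=0$ and $X$ optimal in (2.1). ∎

### Proof of Proposition 2.2

Put $U=\bar X-X_I$, and let $\|\cdot\|$ be the $L^2$ norm of a random vector. Every square-integrable tuple $X$ that is independent of $I$ satisfies
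$$\|U\|\le\alpha_\lambda\,v(X).\tag{A.7}$$
If $I\sim\lambda$, this is an equality. If $I=i$ is the heaviest index, Cauchy–Schwarz gives
$$\lambda_i^2|X_i-\bar X|^2\le(1-\lambda_i)\sum_{j\ne i}\lambda_j|X_j-\bar X|^2.$$
Adding $\lambda_i(1-\lambda_i)|X_i-\bar X|^2$ to both sides yields (A.7).

The objective (2.4) equals $v(X)^2+\tau\|\mathbb E[U\mid I,X_I]\|^2$. The last squared norm is the supremum of $\mathbb E[2\langle f_I(X_I),U\rangle-|f_I(X_I)|^2]$ over bounded continuous $f_1,\dots,f_J$. So $\mathcal E$ is lower semicontinuous on the compact set of couplings and attains its minimum $\mathcal E_*$. By (2.1) and (A.7), $\mathcal E_*\le(1+\tau)\sigma(\mathbf P)^2$. The error bound now follows from
$$F_{\mathbf P}\big(\operatorname{law}(X_I+tU)\big)\le v(X)^2+(1-t)^2\|U\|^2.\tag{A.8}$$

For the jump, rescale so that $\sigma(\mathbf P)=1$, and let $W(\mathbf P,\mathbf P')\le\eta\le1$. Let $\gamma,\gamma'$ be the chosen couplings, with values $\mathcal E_*,\mathcal E_*'$. Let $\pi_j$ be an optimal plan between $P_j$ and $P_j'$.

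Draw $I$, then $(X_I,X_I')\sim\pi_I$, and let $\mathcal G$ be generated by these three variables. Given $\mathcal G$, complete $X$ according to $\gamma$ conditioned on its $I$-th coordinate. Independently, complete $X'$ in the same way according to $\gamma'$. Put $b=\mathbb E[U\mid\mathcal G]$ and $b'=\mathbb E[U'\mid\mathcal G]$. Then
$$\mathcal E_*=v(X)^2+\tau\|b\|^2,\qquad\mathcal E_*'=v(X')^2+\tau\|b'\|^2.$$

Set $\widetilde X_I=X_I$. For $j\ne I$, draw $\widetilde X_j$ from $\pi_j$ conditioned on $X_j'$, independently. Whatever the value of $I$, the pair $(X',\widetilde X)$ has law $\gamma'(dx')\prod_j\pi_j(dx_j\mid x_j')$. So $\widetilde X$ is a coupling of $\mathbf P$ that is independent of $I$. It satisfies $v(\widetilde X-X')\le\eta$, and hence $\|\widetilde U-U'\|\le\eta$ by (A.7).

Choose between $X$ and $\widetilde X$ with an independent fair coin. The result is a coupling of $\mathbf P$ whose $I$-th coordinate is $\mathcal G$-measurable. Jensen's inequality gives
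$$\begin{aligned}\mathcal E_*&\le\tfrac12v(X)^2+\tfrac12v(X')^2+\tau\big\|\tfrac12(b+b')\big\|^2+O(\eta)\\&=\tfrac12(\mathcal E_*+\mathcal E_*')-\tfrac\tau4\|b-b'\|^2+O(\eta).\end{aligned}$$
By symmetry, $\mathcal E_*'$ obeys the same bound. Adding the two shows that $\|b-b'\|^2=O(\eta)$, with a constant depending only on $\tau$.

Since $U$ and $U'$ are conditionally independent given $\mathcal G$,
$$\|U-U'\|^2=\|b-b'\|^2+\|U-b\|^2+\|U'-b'\|^2\le2(1+\tau)\alpha_\lambda^2+O(\eta).$$
The two outputs are at distance at most $\eta+t\|U-U'\|$. Letting $\eta\downarrow0$ completes the proof. ∎

### Proof of Theorem 3.1

Use the construction above with $k=2$, equal weights, and $y_1=-y_2=u$. For a chain $z_0,\dots,z_m\in\mathbb R^d$ with $z_0,z_m\in S$, write $l_i=|z_i-z_{i-1}|$. We claim that, for $A$ and $K$ large in terms of $m$,
$$\Phi_w(z_0,z_m)\le\sum_{i=1}^m\Big[\tfrac12\big(h_w(z_{i-1})+h_w(z_i)\big)\,l_i+\tfrac14l_i^2\Big].\tag{A.9}$$

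Assume that the left side is positive. If some $|z_i-z_0|$ exceeds $\delta R/2$, the right side is at least $cK^2/m$, which suffices. Otherwise (a) or (b) of Step 4 holds. In case (a), $|z_m-z_0|\ge2$, so the right side is at least $1/m\ge C/A$.

In case (b) the left side is at most $1$. Let $t_iu$ be the projection of $z_i-c_q$ onto the segment $[-u,u]$. Then
$$\{t_0,t_m\}=\{-1,1\},\qquad|t_i-t_{i-1}|\le l_i,\qquad1-|t_i|\le h_w(z_i).$$
The integral of a $1$-Lipschitz function over an interval of length $l$ exceeds its trapezoidal approximation by at most $l^2/4$. The intervals between consecutive $t_i$ cover $[-1,1]$. So the right side of (A.9) is at least $\int_{-1}^1(1-|t|)\,dt=1$, and the claim follows.

We may assume $\iota<\infty$. Choose $\widetilde{\mathbf P}_w$ as in Step 6. Put $Q_{0,w}=P_{1,w}$, $Q_{m,w}=P_{2,w}$, and $Q_{i,w}=M_i(\widetilde{\mathbf P}_w)$ for $0<i<m$. Then
$$W_2(Q_{i-1,w},Q_{i,w})\le(2s_i+o(1))\sqrt n.$$
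By (A.6), for every $i$,
$$\mathbb E_w\|h_w\|_{L^2(Q_{i,w})}\le\Big(\frac{\iota}{\sqrt{2(1-\rho)}}+o(1)\Big)\sqrt n.$$
Glue optimal plans between consecutive $Q_{i,w}$ and integrate (A.9). Apply (A.4) and Cauchy–Schwarz, and average over $w$. This gives
$$1\le\sum_i\Big[\frac{2s_i\,\iota}{\sqrt{2(1-\rho)}}+s_i^2\Big]+o(1).$$
Let $K\to\infty$ and then $\rho\downarrow0$. ∎

### Proof of Corollary 3.2

Let $M_i(P,Q)$ be the value of $M$ when the first $i$ inputs equal $Q$ and the others equal $P$. These rules are Lipschitz, hence stable, and Theorem 3.1 gives $\sum_js_j^2\ge1$.

Conversely, a mixture with weights $w_j$ is $\sqrt{w_j}$-Lipschitz in its $j$-th input. Take $w_j=s_j^2/\sum_is_i^2$. ∎

### Proof of Corollary 3.3

Take $\rho=1/2$, and fix $\beta$ with $\theta\alpha_\lambda^2>a^2$. For $K=\lfloor c'\log N\rfloor$ with $c'$ small, the measures of Step 3 have at most $N$ atoms. Add atoms on $S$ to $\nu$ until they have exactly $N$. This preserves (A.3)–(A.6), and after rescaling the measures belong to $\mathcal D$.

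Let $M$ have Lipschitz constant $\Lambda$, and put $Q_w=M(\mathbf P_w)$. Then (A.3), (A.5) and (A.6) give
$$a^2+C\beta(\Lambda+1)^2/K+o(1)\ge\theta\alpha_\lambda^2.$$
Hence $\Lambda$ is at least a positive multiple of $\sqrt K$ for large $N$. ∎

### Proof of Proposition 3.4

Fix $\varepsilon\in(0,1)$. Let $\mathcal C\supseteq\mathcal D$ be the compact convex set of probability densities on the domain with values in $[\varepsilon/\kappa,\ \kappa\lambda_1^{-d}]$. On densities with common positive upper and lower bounds on a convex domain, $W_2$ is equivalent to the Hilbert norm $\|\cdot\|_{\dot H^{-1}}$ of the difference (Santambrogio, 2015, Section 5.5.2). Let $M(\mathbf P)$ minimize
$$G_{\mathbf P}(Q)=F_{\mathbf P}(Q)+\tau\|Q-P_1\|^2_{\dot H^{-1}}\qquad\text{over }Q\in\mathcal C.$$

The barycenter $\bar P$ has density at most $\kappa\lambda_1^{-d}$ (Agueh and Carlier, 2011, Theorem 5.1). So $(1-\varepsilon)\bar P+\varepsilon\sum_j\lambda_jP_j$ belongs to $\mathcal C$. Since $F_{\mathbf P}$ is convex under mixtures, this competitor shows that $\min G_{\mathbf P}\le(1+\varepsilon+C'\tau)\sigma^2$, where $\sigma=\sigma(\mathbf P)$ and $C'$ does not depend on $\tau$ or $\mathbf P$. The error is at most $a$ if $\varepsilon$ and then $\tau$ are chosen small.

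The function $G_{\mathbf P}(Q)^{1/2}$ is Lipschitz in $\mathbf P$, uniformly in $Q$. If $W(\mathbf P,\mathbf P')\le\eta\sigma$, the outputs $M,M'$ therefore satisfy $G_{\mathbf P}(M')\le G_{\mathbf P}(M)+O(\eta\sigma^2)$. Comparing $M$ with $(M+M')/2$ gives
$$\tfrac\tau2\|M-M'\|^2_{\dot H^{-1}}\le G_{\mathbf P}(M')-G_{\mathbf P}(M).$$
Thus $W_2(M,M')=O(\sqrt\eta\,\sigma)$, and the rule is stable. ∎

### Proof of Corollary 4.1

(i) Let $\Lambda$ be the product of the two Lipschitz constants. The rules
$$M_i(P,Q)=\mathrm{Dec}\big((1-\tfrac im)\,\mathrm{Enc}(P)+\tfrac im\,\mathrm{Enc}(Q)\big)$$
are stable and have $s_i=\Lambda/m$. Theorem 3.1 gives $\Lambda^2\ge m$ for every $m$, which is impossible. The last assertion follows because every metric space embeds isometrically into a normed space.

(ii) Let $M_i$ be the image of $\gamma$ under the $1$-Lipschitz map $(x,y)\mapsto(1-\frac im)x+\frac imy$. Then $s_i=C/m$ and $\iota(M_i)\le\iota(\gamma)$. Theorem 3.1 gives $C^2/m+\sqrt2\,C\,\iota(\gamma)\ge1$. Let $m\to\infty$. ∎
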